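\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}\setlist[enumerate]{label={\rm(\roman*)},itemsep=1pt}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\indi}[1]{\mathbf{1}_{#1}}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
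\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{\textbf{Exact Subgame-Perfect Equilibria in Stochastic Timing Games with Any Number of Players}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Riedel and Steg proved that a two-player stochastic timing game has a subgame-perfect equilibrium in extended mixed strategies if the payoffs are continuous and the leader payoffs are submartingales. We prove existence for any number of players, on an arbitrary filtration, with payoffs that may depend on who stops. There is no submartingale or symmetry condition and no order between leader and follower payoffs. We keep the assumption that following a player is at least as good as stopping together with him. In place of continuity we assume that the leader payoffs, the follower payoffs and each player's minimum of them are c\`adl\`ag and left-continuous in expectation, up to and including the horizon. This admits all totally inaccessible jumps and certain predictable ones. The equilibrium is exact, uses no correlation device and has a pure outcome in every subgame. We impose time consistency on the strategy extensions only where Bayes' rule applies. The unconditional form used by Riedel and Steg is obtained for several classes of games. Among them are strict wars of attrition, where the equilibrium consists of ordinary stopping times.

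\medskip\noindent\emph{JEL subject classification:} C61, C73, L13

\noindent\emph{MSC subject classification:} 60G40, 91A06, 91A55

\noindent\emph{Keywords:} timing games, Dynkin games, subgame-perfect equilibrium, preemption, war of attrition

\section{Introduction}

This paper is about the existence of subgame-perfect equilibria when several players decide, in continuous time and under uncertainty, who stops first. Riedel and Steg \cite{RS} gave the question a precise form for two players. They let a subgame begin at every stopping time, and they adapted the extended mixed strategies of Fudenberg and Tirole \cite{FT} to random payoffs. Their existence result \cite[Theorem 3.3]{RS} assumes that payoffs are continuous and that each leader payoff is a submartingale. Delay then costs nobody anything, and the game lasts until both players want to preempt each other.

Without the submartingale property, a player may want to stop because his own prospects deteriorate. Whether he should depends on when the others would stop otherwise, which depends in turn on his own later plans. There is no last decision from which to start a backward induction. With three or more players it also matters \emph{who} stops, and the wish to preempt can run in cycles.

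Our main result, Theorem \ref{thm:main}, gives an exact subgame-perfect equilibrium for any number of players and any pattern of first- and second-mover advantages. It keeps the standing assumption of \cite{RS} that joining a player who stops is no better than following him. Its other hypothesis is a regularity condition of the kind used in optimal stopping, imposed on the leader payoffs, the follower payoffs and their minimum. The condition holds whenever the payoffs are c\`adl\`ag, have no predictable jumps and converge to the payoff from never stopping. It also allows for scheduled announcements.

We depart from the definitions of \cite{RS} in one respect. There, the strategy extensions of different subgames must agree even after a player is certain to have stopped. We ask for agreement only where Bayes' rule applies, as \cite{RS} do for the distribution functions. Corollary \ref{cor:strong} lists classes of games in which our equilibrium meets the unconditional requirement as well.

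The closest earlier results fall into three groups. Exact subgame-perfect equilibria are known for two symmetric players on a general filtration \cite{Steg}, and for two-player wars of attrition driven by a one-dimensional diffusion \cite{DGM,CS}. Christensen and Oli\'u \cite{CO} construct Markov equilibria of symmetric winner-takes-all games with many players. These equilibria are mixed in general. Second, wars of attrition on general filtrations have Nash equilibria, by Hamad\`ene and Zhang \cite{HZ} for two players and Hamad\`ene and Hassani \cite{HH} for more. As noted in \cite{DGM}, the construction in \cite{HZ} typically rests on threats that are not credible. Third, for unordered payoffs there are $\eps$-equilibria with two players \cite{LSV,LS}. With three players and unrestricted payoffs for joint stopping, even these can fail to exist in ordinary mixed strategies \cite{LSV}. For $\eps$-equilibria with many players in discrete time see \cite{HHM}, which uses our condition on joint stopping, and \cite{SST}. We know of no earlier theorem that gives exact subgame-perfect equilibria for three or more asymmetric players on a general continuous-time filtration, even for wars of attrition.

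Games on finite grids are easy to solve, and the difficulty lies in passing to the limit. Their equilibria may oscillate in the state of the world, so that weak limits involve a public lottery. This is the problem that leads Harris, Reny and Robson \cite{HRR} to add a correlation device. We show instead that grid equilibria can be chosen so that, from every date, the time of the next stop and the identity of the stopping player converge almost surely (Theorem \ref{thm:compact}). The argument borrows several ideas: pasting continuation equilibria along random subsequences \cite{MP}, transfinite elimination of continuations \cite{Flesch}, reaching a cluster point by stopping an adapted sequence \cite{AEI}, and the Mittag-Leffler argument for inverse limits.

Section \ref{sec:game} sets up the game and Section \ref{sec:eql} states the results. Section \ref{sec:exm} gives two examples. All proofs are in the appendix.

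\section{The timing game}\label{sec:game}

We run time on $[0,1]$, where stopping at $1$ means never stopping. The substitution $t\mapsto1-e^{-t}$ translates from the time axis $[0,\infty]$ of \cite{RS}. Let $(\Omega,\F,(\F_t)_{t\in[0,1]},P)$ be a filtered probability space. Stopping times take values in $[0,1]$, and $\inf\emptyset=1$.

The set of players is $I=\{1,\dots,N\}$ with $N\ge2$. If $S\ne\emptyset$ is the set of players who stop first, and they do so at time $t$, then player $i$ receives $X^{i,S}_t$. We write $X^{ij}=X^{i,\{j\}}$ and, for $j\ne i$,
\[
L^i=X^{ii},\qquad F^{ij}=X^{ij},\qquad M^{ij}=X^{i,\{i,j\}} .
\]
These are the payoffs from leading, from following $j$, and from stopping together with $j$. The following counterpart of \cite[Assumption 2.2]{RS} is in force throughout.

\begin{assumption}\label{asm}\leavevmode
\begin{enumerate}
\item The filtration satisfies the usual conditions.
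\item Each $X^{i,S}$ is adapted, right-continuous and of class {\rm(D)}, and $X^{i,S}_1$ does not depend on $S$.
\item $F^{ij}\ge M^{ij}$ for all $i\ne j$.
\end{enumerate}
\end{assumption}

\subsection{Strategies and outcomes}

As in \cite{RS}, a \emph{strategy} of player $i$ in the subgame at the stopping time $\vt$ is a pair $(G_i^\vt,\alpha_i^\vt)$ of $[0,1]$-valued processes that vanish before $\vt$. The process $G_i^\vt$ is adapted, right-continuous and non-decreasing, with $G_i^\vt(1)=1$. The extension $\alpha_i^\vt$ is progressive, and right-continuous where its value is in $(0,1)$. Moreover, $\alpha_i^\vt(t)>0$ implies $G_i^\vt(t)=1$.

Outcomes are determined as follows, with the superscript $\vt$ omitted. Let $\hat\tau_i=\inf\{t\ge\vt:\alpha_i(t)>0\}$ and $\hat\tau=\min_i\hat\tau_i$. Player $i$ is \emph{active} if $\hat\tau_i=\hat\tau$. Each player draws an independent uniform variable $U_i$ and puts $\sigma_i=\inf\{t:G_i(t)\ge U_i\}\le\hat\tau_i$. If $\min_i\sigma_i<\hat\tau$, the players with the least $\sigma_i$ stop at that time.

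Otherwise the game ends at $\hat\tau$. In a first round, each active player stops independently with probability $\alpha_i(\hat\tau)$, and an inactive player stops if $\sigma_i=\hat\tau$. If nobody stops in this round, a nonempty set of active players stops. This set is drawn by a measurable rule that may depend on the strategies. Of the rule we require only:
\begin{equation}\label{rule}
\text{if $\alpha_j(\hat\tau+)=1$ for some $j$, then no player with $\alpha_i(\hat\tau+)=0$ is drawn.}
\end{equation}
This holds if further rounds are played with the probabilities $\alpha_i(\hat\tau+)$. For $N=2$, \cite[Definition 2.9]{RS} is a rule of this kind. Our results hold for every such rule. Payoffs in the subgame are conditional expectations given $\F_\vt$.

\subsection{Time consistency and equilibrium}

\begin{definition}\label{def:spe}
A family $(G_i^\vt,\alpha_i^\vt)_\vt$ is \emph{time-consistent} if, for all stopping times $\vt\le\vt'\le\tau$, a.s.
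\begin{gather*}
G_i^\vt(t)=G_i^\vt(\vt'-)+\bigl(1-G_i^\vt(\vt'-)\bigr)G_i^{\vt'}(t)\quad\text{for }t\ge\vt',\\
\alpha_i^\vt(\tau)=\alpha_i^{\vt'}(\tau)\quad\text{on }\{G_i^\vt(\vt'-)<1\}.
\end{gather*}
It is \emph{strongly time-consistent} if the second identity holds on all of $\Omega$. A \emph{subgame-perfect equilibrium} is a profile of time-consistent families such that, for every $\vt$, no player can raise his payoff at $\vt$ with positive probability by using another strategy in that subgame.
\end{definition}

Strong time consistency is the requirement of \cite[Definition 2.11]{RS}.

\section{Subgame-perfect equilibria}\label{sec:eql}

Define
\[
H^i=\min_{j\in I}X^{ij},\qquad g^i=\min_{j\ne i}F^{ij}-H^i\ge0,\qquad \cQ=\bigl\{\min_ig^i=0\bigr\}.
\]
Thus $g^i>0$ means that $i$ strictly prefers following anybody to leading. If $g^i=0$, some other player can make $i$ willing to stop by threatening to stop in his place. Threats of this kind are used in \cite{LSV,LS} and in \cite[Proposition 3.1]{RS}. The random set $\cQ$ contains $1$ and is closed under decreasing limits. Its first point in $[\vt,1]$ is denoted by $\tau^\cQ(\vt)$.

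\subsection{Schedules}

A \emph{schedule} is a progressive process $y$ with values in $\{0\}\cup I$ such that $y_1\ne0$ and $\{t:y_t\ne0\}$ is closed under decreasing limits. We read $y_t=j$ as ``$j$ stops at $t$ if nobody has stopped before''. Put
\begin{gather*}
\tau^y(\vt)=\min\{t\ge\vt:y_t\ne0\},\qquad\kappa^y(\vt)=y_{\tau^y(\vt)},\qquad
V^{i,y}_\vt=E\bigl[X^{i,\kappa^y(\vt)}_{\tau^y(\vt)}\bigm|\F_\vt\bigr],\\
\rho^{i,y}(\vt)=\inf\{t\ge\vt:\ y_t\notin\{0,i\},\text{ or }y_t=i\text{ and }g^i_t=0\}.
\end{gather*}
The last time is the one beyond which $i$ will be unable to prolong the game.

\begin{lemma}\label{lem:verify}
Let $y$ be a schedule. Suppose that for every $i$ and $\vt$ the infimum $\rho=\rho^{i,y}(\vt)$ is a.s.\ attained, and that
\begin{equation}\label{IC}
V^{i,y}_\vt\ge E\bigl[L^i_u\indi{u<\rho}+X^{i,y_\rho}_\rho\indi{u\ge\rho}\bigm|\F_\vt\bigr]\quad\text{for all stopping times }u\ge\vt.
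\end{equation}
Then there is a subgame-perfect equilibrium in which, in the subgame at $\vt$, player $\kappa^y(\vt)$ stops alone at $\tau^y(\vt)$ if this time is less than $1$, and nobody ever stops otherwise.
\end{lemma}

\noindent\emph{Proof:} See Appendix \ref{app:short}.

\subsection{Existence}

An adapted process $Z$ is \emph{regular} if it is c\`adl\`ag on $[0,1]$, of class (D), and $E[Z_{\tau_n}]\to E[Z_\tau]$ whenever stopping times $\tau_n$ increase to $\tau\le1$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{asm} hold, and let $L^i$, $F^{ij}$ and $H^i$ be regular for all $i\ne j$. Then some schedule $y$ with $y\ne0$ on $\cQ$ satisfies the conditions of Lemma \ref{lem:verify}. In particular, the game has a subgame-perfect equilibrium in the sense of Definition \ref{def:spe}. Its outcome is pure in every subgame, and its payoffs are $V^{i,y}_\vt$.
\end{theorem}

\noindent\emph{Proof:} See Appendices \ref{app:approx}--\ref{app:limit}.

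\begin{remark}
The regularity hypothesis holds if the $X^{ij}$ are c\`adl\`ag and do not jump at predictable times. The time $1$ counts as such a time, so the payoffs must then converge to the payoff from never stopping, as they typically do under discounting. A predictable jump is allowed if it has conditional mean zero and, for each $i$, a smallest one of $X^{i1},\dots,X^{iN}$ before the jump is still smallest after it.
\end{remark}

To describe preemption among many players, draw an arrow $j\to i$ at time $t$ if $L^i_t>F^{ij}_t$. The \emph{preemption region} $\cP\subset\cQ$ consists of the times at which the arrows contain a directed cycle. Let $\tau^\cP(\vt)=\inf\{t\ge\vt:t\in\cP\}$. For $N=2$ this is the preemption region of \cite{RS}.

Call the game \emph{anonymous} if there are processes $F^i$ with $X^{i,S}=F^i$ for $i\notin S$ and $X^{i,S}\le F^i$ for $i\in S\ne\{i\}$. Every two-player game is anonymous.

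\begin{corollary}\label{cor:strong}
Under the hypotheses of Theorem \ref{thm:main}, the equilibrium can be chosen strongly time-consistent in each of the following cases.
\begin{enumerate}
\item $F^{ij}>L^i$ on $[0,1)$ for all $i\ne j$. In this case all strategies are ordinary stopping times.
\item The game is anonymous, and $\tau^\cP(t)=t$ for all $t\in\cQ$.
\item The game is anonymous, the filtration carries a Brownian motion, and for all $t\in\cQ\setminus\{1\}$ each interval $[t,t+\delta)$ contains a time at which $L^i>F^i$ for some $i$.
\end{enumerate}
\end{corollary}

\noindent\emph{Proof:} See Appendix \ref{app:limit}.

\subsection{Purely preemptive equilibria}

The equilibrium of Theorem \ref{thm:main} is not explicit. Under the hypotheses of \cite[Theorem 3.3]{RS} there is an explicit one for any number of players. It needs no condition on the follower payoffs at the horizon.

\begin{proposition}\label{prop:pre}
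Let Assumption \ref{asm} hold, let all $X^{ij}$ be continuous on $[0,1)$, and let each $L^i$ be a submartingale on $[0,1]$. Then there is a subgame-perfect equilibrium in which every subgame $\vt$ ends at $\tau^\cP(\vt)$. On $\{\vt<\tau^\cP(\vt)\}$, player $i$ receives at least $E[L^i_{\tau^\cP(\vt)}\mid\F_\vt]$, with equality if $N=2$.
\end{proposition}

\noindent\emph{Proof:} See Appendix \ref{app:short}.

\section{Illustrative examples}\label{sec:exm}

Both examples are written on the time axis $[0,\infty]$.

\subsection{Exit with scheduled announcements}

Each of $N$ firms earns an adapted profit flow $\pi^i$ with $E\int_0^\infty|\pi^i_s|\,ds<\infty$. On exit it receives a scrap value $R^i$. This is a bounded martingale, which may jump on the dates of official announcements. The exit of rival $j$ is worth an additional flow $b^{ij}>0$ to firm $i$, integrable in the same sense. With $r>0$, let
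\[
L^i_t=M^{ij}_t=\int_0^t\pi^i_s\,ds+e^{-rt}R^i_t,\qquad F^{ij}_t=L^i_t+E\Bigl[\int_t^\infty b^{ij}_s\,ds\Bigm|\F_t\Bigr].
\]
The remaining payoffs are arbitrary subject to Assumption \ref{asm}. The displayed processes are optional projections of continuous processes with integrable supremum, so they are regular. Also $H^i=L^i$. By Corollary \ref{cor:strong}(i) there is a subgame-perfect equilibrium in stopping times. No Markov structure and no ranking of the firms is needed.

\subsection{A preemption cycle}

Take three players, with indices modulo $3$, and a Brownian motion $B$ with $B_0=-1$. Let the $L^i$ be adapted, of class (D) and continuous on $[0,\infty]$. Put
\[
F^{i,i-1}_t=L^i_t-e^{-t}B_t,\qquad F^{i,i+1}_t=L^i_t+e^{-t},\qquad X^{i,S}=H^i\ \text{ for }|S|\ge2.
\]
While $B<0$ the game is a war of attrition. While $B>0$ each player wants to preempt his predecessor. Hence $\cP=\{B>0\}$, although no two players ever want to preempt each other. Theorem \ref{thm:main} gives an equilibrium that ends no later than the first zero of $B$. If the $L^i$ are submartingales, Proposition \ref{prop:pre} gives one that ends exactly then.

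\section{Conclusion}

If payoffs are regular and nobody gains from joining a player who stops, then exact subgame-perfect equilibria exist for any number of players and on any filtration. The proof is not constructive. The equilibrium need not be Markovian or efficient, and the threats used in $\cQ$ may be weakly dominated. We have not determined whether strong time consistency can always be achieved under the hypotheses of Theorem \ref{thm:main}.

\appendix
\section{Appendix}

\subsection{Proofs of Lemma \ref{lem:verify} and Proposition \ref{prop:pre}}\label{app:short}

\begin{proof}[\bf Proof of Lemma \ref{lem:verify}]
If $y_t=i$ and $g^i_t=0$, let the \emph{backup} $b_t$ be the least $j\ne i$ with $F^{ij}_t\le L^i_t$. Otherwise let $b_t=0$. In the subgame at $\vt$ put $\hat\tau_j=\inf\{t\ge\vt:y_t=j\text{ or }b_t=j\}$ and $G^\vt_j(t)=\indi{t\ge\hat\tau_j}$. Let $\alpha^\vt_j$ vanish before $\hat\tau_j$, and from then on let
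\[
\alpha_j^\vt(t)=\begin{cases}1&\text{if }y_{\hat\tau_j}=j,\\ \indi{t>\hat\tau_j}&\text{if }b_{\hat\tau_j}=j,\\ t-\hat\tau_j&\text{otherwise.}\end{cases}
\]
These strategies are time-consistent, because those for $\vt$ and $\vt'\ge\vt$ coincide on $\{\hat\tau_j\ge\vt'\}$. They produce the stated outcome. Also $\min_{j\ne i}\hat\tau_j=\rho^{i,y}(\vt)=:\rho$.

Let $i$ use any strategy. Given $U_i$, the time $u=\sigma_i$ is a stopping time. On $\{u<\rho\}$ he stops alone at $u$. On $\{u\ge\rho\}$ the game ends at $\rho$, and we may assume $\rho<1$. If $y_\rho=j\ne i$, the stopping set is $\{j\}$ or $\{i,j\}$, so $i$ gets at most $F^{ij}_\rho$. If $y_\rho=i$, there is a backup $j$ at $\rho$, since the infimum is attained. By \eqref{rule} the stopping set is $\{i\}$, $\{j\}$ or $\{i,j\}$, so $i$ gets at most $L^i_\rho$. Now apply \eqref{IC} and integrate over $U_i$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:pre}]
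Let $y_t\ne0$ exactly when $t=\tau^\cP(t)$. This set is progressive by \cite[Theorem IV.33]{DM}. A player with an incoming arrow has $g^i_t=0$. For $t\in\cP$, let $y_t$ be the least player on a cycle.

If $t=\tau^\cP(t)\notin\cP$, some player has $g^i_t=0$, by right-continuity or because $t=1$. Following arrows from him, we reach a player $j$ with $g^j_t=0$ and no outgoing arrow. Let $y_t$ be the least player with these two properties. Then $X^{i,y_t}_t\ge L^i_t$ for all $i$. If $N=2$, equality holds, because $L^i_t\ge F^{ij}_t$ for both players.

For this schedule $\rho^{i,y}(\vt)=\tau^\cP(\vt)$, and the infimum is attained. Since $\cP$ is open in $[0,1)$, we have $\tau^\cP(\vt)\notin\cP$ on $\{\vt<\tau^\cP(\vt)\}$. So \eqref{IC} follows by optional sampling.
\end{proof}

\subsection{Approximate schedules}\label{app:approx}

From now on the hypotheses of Theorem \ref{thm:main} hold. By Bismut's theorem \cite[Theorem 3]{Bismut} (see also \cite[Section 4]{PP}), a regular process $Z$ is the optional projection of a process with continuous paths and integrable supremum. Hence, for stopping times $\sigma_n\le\sigma_n'$ with $\sigma'_n-\sigma_n\to0$ in probability and for $B_n\in\F_{\sigma_n}$,
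\begin{equation}\label{reg}
E\bigl[(Z_{\sigma_n'}-Z_{\sigma_n})\indi{B_n}\bigr]\to0 .
\end{equation}
If $\sigma_n\to\theta$ in probability, from either side, then \eqref{reg} also holds with $\theta$ in place of $\sigma'_n$. To see this, take $\sigma_n'=\sigma_n\vee\theta$ and use right-continuity and class (D).

We next pass to a separable filtration. Start with the $\sigma$-field generated by the payoffs and the null sets, and close it countably often under the operators $E[\,\cdot\mid\F_q]$ with $q$ rational. The resulting $\sigma$-field $\G$ is countably generated up to null sets. The filtration $\G_t=\G\cap\F_t$ satisfies the usual conditions, and its martingales are $(\F_t)$-martingales.

Fix $(\G_t)$-stopping times $T_1=1,T_2,T_3,\dots$, called \emph{dates}. They are to include all rational constants in $[0,1]$, and their graphs are to cover the jumps of all $X^{ij}$ and of all $(\G_t)$-martingales. By Doob's inequality it suffices to cover the martingales of a dense sequence in $L^1(\G)$. A \emph{simple time} is a $(\G_t)$-stopping time that, for some $K$, is everywhere equal to one of $T_1,\dots,T_K$.

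On $\cQ$, fix a player $k_t$ with $g^{k_t}_t=0$, as a Borel function of $t$ and the payoffs at $t$.

\begin{definition}
An \emph{$n$-schedule} is a $(\G_t)$-optional schedule $y$ that equals $k$ on $\cQ$, vanishes outside $\cQ$ and finitely many dates, and satisfies the following for all $i$.
\begin{enumerate}[label={\rm(\alph*)}]
\item $V^{i,y}_{T_l}\ge L^i_{T_l}$ on $\{y_{T_l}=0\}$, for $l\le n$.
\item $L^i_{T_l}\ge C^i_{T_l}$ on $\{y_{T_l}=i,\ T_l\notin\cQ\}$, for all $l$.
\end{enumerate}
Here $C^i_{T_l}$ is $i$'s conditional expected payoff from the first stop strictly after $T_l$.
\end{definition}

Conditions (a) and (b) mean the same in both filtrations. Inequality \eqref{super} and Lemma \ref{lem:sep} below are valid in both.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item There exist $n$-schedules. If $y^1,\dots,y^p$ are $n$-schedules, $d$ is a simple time and $m$ is a $\G_d$-measurable index, then some $n$-schedule equals $y^m$ on $[d,1]$.
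\item For every $1$-schedule $y$ and all stopping times $\sigma\le u$,
\begin{equation}\label{super}
V^{i,y}_\sigma\ge E\bigl[V^{i,y}_{u\wedge\rho^{i,y}(\sigma)}\bigm|\F_\sigma\bigr].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use $y^m$ on $[d,1]$ and $k$ on $\cQ$. Go backwards through the order statistics of $T_1,\dots,T_n$. At each one that lies before $d$ and outside $\cQ$, let the least $i$ with $L^i>C^i$ stop, and nobody if there is none. For existence, do the same with $d=1$.

(ii) The time $\rho^{i,y}(\sigma)$ is the first time from $\sigma$ on that lies in $\cQ$ or is a stop of another player. Before it there are boundedly many stops, all by $i$. Passing one of them changes his conditional expected payoff by $C^i-L^i\le0$.
\end{proof}

The next lemma says that a player who strictly prefers following does not stop just before somebody else. We abbreviate a superscript $y^n$ by $n$.

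\begin{lemma}\label{lem:sep}
Let $y^n$ be $1$-schedules, and let $\sigma_n\le u_n$ be stopping times with $u_n-\sigma_n\to0$ in probability. Suppose that $y^n_{\sigma_n}=i$ and $V^{i,n}_{u_n}\ge H^i_{u_n}$ on $B_n\in\F_{\sigma_n}$. Put $\rho_n=\rho^{i,n}(\sigma_n)$ and $D_n=B_n\cap\{\rho_n\le u_n\}$.
\begin{enumerate}
\item $E[g^i_{\rho_n}\indi{D_n}]\to0$.
\item If $\theta$ is a stopping time and $A_n\subset D_n$ are events with $(\sigma_n-\theta)\indi{A_n}\to0$ in probability, then $P(A_n\cap\{g^i_\theta>0\})\to0$.
\end{enumerate}
\end{lemma}

The condition on $V^{i,n}_{u_n}$ holds wherever $y^n$ stops at $u_n$. For an $n$-schedule it also holds wherever $u_n$ is one of $T_1,\dots,T_n$.

\begin{proof}
(i) On $B_n\cap\{\sigma_n\in\cQ\}$ we have $\rho_n=\sigma_n$ and $g^i_{\rho_n}=0$. On the remainder $B'_n$ we have $V^{i,n}_{\sigma_n}=L^i_{\sigma_n}=H^i_{\sigma_n}$. Always $V^{i,n}_{\rho_n}\ge H^i_{\rho_n}+g^i_{\rho_n}$. So \eqref{super} and \eqref{reg} give
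\[
E[g^i_{\rho_n}\indi{D_n}]\le E\bigl[(H^i_{\sigma_n}-H^i_{u_n\wedge\rho_n})\indi{B_n'}\bigr]\to0 .
\]

(ii) Choose $\delta_n\to0$ with $P(A_n\cap\{|\rho_n-\theta|>\delta_n\})\to0$, and put $v_n=(\rho_n\vee\theta)\wedge(\rho_n+\delta_n)$. Split $D_n$ according to the $j$ that minimizes $F^{ij}_{\rho_n}$, and apply \eqref{reg} to $F^{ij}-H^i\ge g^i$. With (i), this gives $E[g^i_{v_n}\indi{D_n}]\to0$. Where $|\rho_n-\theta|\le\delta_n$ we have $\theta\le v_n\le\theta+\delta_n$. The claim follows by right-continuity.
\end{proof}

\subsection{A compactness theorem}\label{app:compact}

In this subsection everything refers to $(\G_t)$.

\begin{theorem}\label{thm:compact}
There are $n$-schedules $y^n$ such that $(\tau^n(T_l),\kappa^n(T_l))$ converges a.s.\ for every $l$.
\end{theorem}

\subsubsection*{Positions}

We have to distinguish a stop just before a date from a stop at that date. To do so we use the clock
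\[
\Gamma_t=\sum_l2^{-l}\indi{T_l\le t},
\]
which is right-continuous and strictly increasing. A \emph{marked position} $(\gamma,\kappa)$ is a limit in probability of pairs $(\Gamma_{\tau_n},\kappa_n)$, where $\tau_n$ is a stopping time and $\kappa_n\in\{0\}\cup I$ is $\G_{\tau_n}$-measurable. We call $\gamma$ the position and $\kappa$ the mark.

If $s<t$ and $\Gamma_t-\Gamma_s<2^{-K}$, then none of $T_1,\dots,T_K$ lies in $(s,t]$. This has two consequences.

First, a c\`adl\`ag path $Z$ that jumps only at dates is a uniformly continuous function of $\Gamma_t$. We write $Z(\gamma)$ for its continuous extension to the closure of the range of $\Gamma$. In particular, each position $\gamma$ has a real time $t(\gamma)$, which is a stopping time.

Second, each simple time $d$ has a \emph{gap}: for some constant $c>0$, no position lies in $(\Gamma_d-c,\Gamma_d)$. So $\indi{\Gamma_d\le\gamma}$ is continuous in the position $\gamma$, and $\{\Gamma_d\le\gamma\}\in\G_d$.

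\begin{lemma}\label{lem:foresee}
Let $(\gamma_n,\kappa_n)$ be marked positions with $\gamma_n\to\gamma$ a.s., and let $\lambda=\liminf\kappa_n$. For each $\eps>0$ there are a simple time $d$ and a $\G_d$-measurable $\lambda'$ with
\[
P(\gamma-\eps\le\Gamma_d\le\gamma,\ \lambda'=\lambda)\ge1-\eps .
\]
\end{lemma}

We call $(d,\lambda')$ a \emph{forecast} of $(\gamma,\lambda)$. Constant sequences show that every marked position has forecasts.

\begin{proof}
By Borel--Cantelli we may assume that $\gamma_n=\Gamma_{\tau_n}$ and that $\kappa_n$ is $\G_{\tau_n}$-measurable. For a bounded variable $Z$ let $W^Z_t=E[Z\mid\G_t]$. The map $Z\mapsto W^Z(\gamma)=\lim W^Z_{\tau_n}$ is linear and positive, and it preserves expectations. Since $E|W^\gamma_{\tau_n}-\gamma_n|\le E|\gamma-\gamma_n|$, we have $W^\gamma(\gamma)=\gamma$.

The events $B_p=\bigcup_{n\ge p}\{\kappa_n\le j\}$ decrease to $B=\{\lambda\le j\}$. Identify events with their indicators. For $n\ge p$ we have $W^{B_p}_{\tau_n}=1$ on $\{\kappa_n\le j\}$, so $W^{B_p}(\gamma)\ge\indi B$. Letting $p\to\infty$ and comparing expectations gives $W^B(\gamma)=\indi B$. Hence $W^{\{\lambda=j\}}(\gamma)=\indi{\lambda=j}$ for all $j$.

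Fix $\eta\in(0,\frac12)$. Let $D_K$ be the event that at one of $T_1,\dots,T_K$ we have both $|W^\gamma-\Gamma|<\eta$ and $\max_jW^{\{\lambda=j\}}>1-\eta$. Let $d$ be the earliest such date, with $d=1$ off $D_K$, and let $\lambda'$ be a maximizer at $d$. Then
\[
P(D_K\cap\{\lambda'\ne\lambda\})\le\eta,\qquad E[(\gamma-\Gamma_d)\indi{D_K}]\le\eta .
\]
The largest $\Gamma_{T_l}\le\gamma$ with $l\le K$ tends to $\gamma$ as $K\to\infty$. By continuity, a.s.\ for all large $K$ the event $D_K$ occurs and $\Gamma_d\le\gamma$. Take $\eta$ small and then $K$ large.
\end{proof}

\subsubsection*{Records}

A record lists, for some of the dates, the next stop from that date. Formally, a \emph{record} is a sequence $\xi=(\xi_l)$ of $\G$-measurable variables with values in $([0,1]\times I)\cup\{*\}$. The isolated point $*$ means ``unspecified''. We require:
\begin{enumerate}[label={\rm(r\arabic*)}]
\item $\xi_1\ne*$, and $\{\xi_l\ne*\}\in\G_{T_l}$ for all $l$.
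\item If $\xi_l=(\gamma,j)$, then $\Gamma_{T_l}\le\gamma$, and $\xi_p=\xi_l$ whenever $\Gamma_{T_l}\le\Gamma_{T_p}\le\gamma$.
\end{enumerate}
By (r2), the entry $\xi(d)$ at a simple time $d$ is well defined. Let $\cR_n$ be the set of the records $\xi_l=(\Gamma_{\tau^y(T_l)},\kappa^y(T_l))$ of $n$-schedules $y$.

For a set $\cA$ of records, $\cl\cA$ consists of the records $\xi$ for which there are $\xi^n\in\cA$ with $\xi^n_l\to\xi_l$ in probability on $\{\xi_l\ne*\}$, for every $l$. Thus a limit may forget entries. We have $\cl\cl\cA=\cl\cA$. We call $\cA$ \emph{closed} if $\cA=\cl\cA$. A closed set is also closed, among records, under entrywise convergence in probability. That topology is separable and metrizable.

\begin{definition}
A nonempty set $\cA\subset\cl\cR_1$ is \emph{stable} if the following holds. Let $\xi^1,\dots,\xi^p\in\cA$, let $r\le e$ be simple times, and let $m$ be a $\G_e$-measurable index with $\xi^m(e)\ne*$ a.s. Then there is $\xi\in\cA$ with $\xi(r)\ne*$ a.s.\ and
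\[
\xi_l=\xi^m_l\quad\text{on }\{T_l\ge e,\ \xi^m_l\ne*\},\quad\text{for all }l.
\]
We say that $\xi$ is obtained by pasting at $e$ and going back to $r$.
\end{definition}

Each $\cR_n$ is stable by Lemma \ref{lem:basic}(i).

\begin{proposition}\label{prop:key}
If $\cA_1\supset\cA_2\supset\cdots$ are stable, then so is $\bigcap_n\cl\cA_n$.
\end{proposition}

\begin{proof}
The intersection contains the record that is specified only at time $1$, with value $(1,k_1)$. Let $\xi^1,\dots,\xi^p$ belong to the intersection, and let $r,e,m$ be as in the definition. Let $\eta$ be the record that equals $\xi^m$ from $e$ on and $*$ before $e$. Below, ``w.h.p.'' means outside an event whose probability can be made arbitrarily small by taking the approximations fine enough.

\emph{Step 1: reduction to the first stop in $[r,e)$.}
Approximate each $\xi^a$ by $\xi^{a,n}\in\cA_n$. Paste these at the time that equals $e$ on $\{\xi^{m,n}(e)\ne*\}$ and $1$ elsewhere, and go back to $e$. After passing to a subsequence, we have $\eta^n\in\cA_n$ with $\eta^n(e)\ne*$ and $\eta^n_l\to\eta_l$ a.s.\ on $\{\eta_l\ne*\}$.

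Let $\cB_n$ be the set of all $\zeta\in\cA_n$ with $\zeta(r)\ne*$ and the following property: for a.e.\ $\omega$ there is $n'\ge n$ such that $\zeta(\omega)$ agrees with all specified entries of $\eta^{n'}(\omega)$ from $e$ on. The sets $\cB_n$ are nonempty and decreasing.

For $\zeta\in\cB_n$ let $\hat\zeta=\zeta(r)$ if the position of $\zeta(r)$ is less than $\Gamma_e$, and $\hat\zeta=(\Gamma_e,0)$ otherwise. Likewise, for a $1$-schedule $y$ and a simple time $d\le e$, put
\[
\hat y(d)=\bigl(\Gamma_{\tau^y(d)\wedge e},\ \kappa^y(d)\indi{\tau^y(d)<e}\bigr).
\]
This truncation is continuous because of the gap at $e$. So $\hat\zeta$ is a marked position. Let $A_n$ be the closure in probability of $\{\hat\zeta:\zeta\in\cB_n\}$. All its positions lie between $\Gamma_r$ and $\Gamma_{e\wedge\tau^\cQ(r)}$, and the mark is $0$ exactly when the position is $\Gamma_e$.

It suffices to find $(\theta,\lambda)\in\bigcap_nA_n$. Indeed, extend $\eta$ to the dates $T_l\in[r,e)$ with $\Gamma_{T_l}\le\theta$, using the value $(\theta,\lambda)$ if $\lambda\ne0$ and the value $\eta(e)$ if $\lambda=0$. The result is a record $\xi$ with $\xi(r)\ne*$. Take $\zeta^n\in\cB_n$ with $\hat\zeta^n\to(\theta,\lambda)$. By (r2) and the gaps, $\zeta^n$ converges to $\xi$ on all specified entries of $\xi$. So $\xi\in\bigcap_n\cl\cA_n$, as required.

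\emph{Step 2: a selection property.}
Let $z_a=(\gamma_a,\kappa_a)$ be finitely many elements of $A_n$. Let $d\in[r,e]$ be a simple time, $h$ a $\G_d$-measurable index, and $\eps>0$. We claim that there are $z\in A_n$ and a $1$-schedule $y$ such that, with probability at least $1-\eps$,
\begin{equation}\label{select}
\hat y(r)\text{ is $\eps$-close to }z,\qquad\text{and}\qquad\hat y(d)\text{ is $\eps$-close to }z_h\ \text{ if }\Gamma_d\le\gamma_h .
\end{equation}
Here ``$\eps$-close'' includes equality of the marks.

Approximate $z_a$ by $\hat\zeta^a$ with $\zeta^a\in\cB_n$. Let $D\in\G_d$ be the event that $\Gamma_d$ is at most the position of $\zeta^h(r)$. By the gap at $d$, it contains $\{\Gamma_d\le\gamma_h\}$ w.h.p. Paste the $\zeta^a$ at the time that equals $d$ on $D$ and $e$ elsewhere, and go back to $r$. This gives $\zeta\in\cB_n$ with $\zeta(d)=\zeta^h(r)$ on $D$. Put $z=\hat\zeta$, and let $y$ approximate $\zeta\in\cl\cR_1$. This proves \eqref{select}.

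We always take $\eps$ in \eqref{select} smaller than the gap at $d$. Then, if $\Gamma_d$ is at most the position of $z$, the schedule $y$ does not stop in $[r,d)$, so that $\hat y(r)=\hat y(d)$. Forecasts of positions in $[\Gamma_r,\Gamma_e]$ can and will be taken with times in $[r,e]$.

\emph{Step 3: each $A_n$ has an element with least position.}
Given $z_1,z_2\in A_n$, take forecasts with times $d_1,d_2$. Apply \eqref{select} with $d=d_1\wedge d_2$ and $h$ the minimizing index. This gives an element whose position is w.h.p.\ at most $\gamma_1\wedge\gamma_2+3\eps$. Hence $E[\gamma_1\wedge\gamma_2]\ge c$, where $c$ is the infimum of the expected positions in $A_n$. Equivalently, $E[(\gamma_1-\gamma_2)^+]\le E[\gamma_1]-c$.

So the positions of a minimizing sequence $z_l=(\gamma_l,\kappa_l)$ converge in $L^1$, and we may assume a.s. Their limit $\theta$ is at most every position in $A_n$. We show that $(\theta,\lambda)\in A_n$ for $\lambda=\liminf\kappa_l$.

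Choose $K$ so that w.h.p.\ some $l\le K$ has $\kappa_l=\lambda$ and $\gamma_l\le\theta+\eps$. Take forecasts $(d_0,\lambda_0)$ of $(\theta,\lambda)$ and $(d_l,\lambda_l)$ of $z_l$ for $1\le l\le K$. Let $d$ be the least of the times $d_l\vee d_0$ with $\lambda_l=\lambda_0$, and let $h$ be the least such index attaining it. If there is none, put $d=e$ and $h=1$. Then w.h.p.
\[
\kappa_h=\lambda\qquad\text{and}\qquad\Gamma_d\le\gamma_h\le\theta+2\eps .
\]
Apply \eqref{select} and let the errors tend to zero. We obtain $w_\nu\in A_n$, $1$-schedules $y^\nu$ and simple times $d_\nu$ such that, in probability, the distance between $\hat y^\nu(r)$ and $w_\nu$ tends to zero and $\hat y^\nu(d_\nu)\to(\theta,\lambda)$. The position of $w_\nu$ is at least $\theta$, and that of $\hat y^\nu(r)$ is at most that of $\hat y^\nu(d_\nu)$. So all three positions tend to $\theta$.

It remains to show that the marks of $\hat y^\nu(r)$ and $\hat y^\nu(d_\nu)$ agree w.h.p. There are three cases.

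On $\{\lambda=0\}=\{\theta=\Gamma_e\}$, both marks are $0$ w.h.p., by the gap at $e$.

On $\{\lambda\ne0,\ t(\theta)\notin\cQ\}$ we use Lemma \ref{lem:sep}(ii) for each $i$. Take $\sigma_\nu=\tau^\nu(r)$ and $B_\nu=\{\sigma_\nu<e,\ y^\nu_{\sigma_\nu}=i\}$. Take $u_\nu=\tau^\nu(d_\nu)$ on $B_\nu$ and $u_\nu=\sigma_\nu$ elsewhere. Since $P(B_\nu\cap\{\lambda=0\})\to0$, both times approach $t(\theta)$ on $B_\nu$. If the marks differ, then $\rho^{i,\nu}(\sigma_\nu)\le u_\nu$. As $g^i_{t(\theta)}>0$, this has vanishing probability.

On $\{\lambda\ne0,\ t(\theta)\in\cQ\}$ we have $t(\theta)=\tau^\cQ(r)=:\tau$. So $\theta$ is $\Gamma_{\tau-}$ or $\Gamma_\tau$. W.h.p.\ $\Gamma_{d_\nu}\le\Gamma_\tau$, and $(\Gamma_{d_\nu}-\theta)^+\to0$ in probability. No position lies strictly between $\Gamma_{\tau-}$ and $\Gamma_\tau$, so $\Gamma_{d_\nu}\le\theta$ w.h.p. By the end of Step 2, $\hat y^\nu(r)=\hat y^\nu(d_\nu)$ w.h.p.

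Thus $w_\nu\to(\theta,\lambda)$, which therefore lies in $A_n$.

\emph{Step 4: the intersection is nonempty.}
Now let $z_l=(\theta_l,\kappa_l)\in A_l$ have least position in $A_l$. Then $\theta_l$ increases to some $\theta$. Let $\lambda=\liminf\kappa_l$. Take a forecast $(d_0,\lambda_0)$ of $(\theta,\lambda)$, and put $E_l=\{\Gamma_{d_0}\le\theta_l,\ \kappa_l=\lambda_0\}$. We claim:
\begin{equation}\label{wait}
\text{if $w\in A_l$, then the element equal to $z_l$ on $E_l$ and to $w$ elsewhere lies in $A_l$.}
\end{equation}
Take a forecast $(d,\kappa')$ of $z_l$. By the gap at $d_0$, the event $\{d_0\le d,\ \kappa'=\lambda_0\}\in\G_d$ agrees with $E_l$ w.h.p. Apply \eqref{select}, selecting $z_l$ on this event and $w$ elsewhere. All positions in $A_l$ are at least $\theta_l$, and $\theta_l\ge\Gamma_d$ w.h.p. So $\hat y(r)=\hat y(d)$ w.h.p., and the resulting element of $A_l$ is close to the selected one. Since $A_l$ is closed, \eqref{wait} follows.

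Fix $n$. By the gap at $d_0$, we can choose $n\le K<K'$ such that w.h.p.\ $\Gamma_{d_0}\le\theta_K$, $\theta_K\ge\theta-\eps$, and $\kappa_l=\lambda=\lambda_0$ for some $l\in[K,K']$. Start with $w=z_{K'}$ and apply \eqref{wait} for $l=K'-1,\dots,K$. The result lies in $A_K\subset A_n$. It equals $z_l$ for the first $l\in[K,K']$ for which $E_l$ occurs, so it is w.h.p.\ $\eps$-close to $(\theta,\lambda)$. Hence $(\theta,\lambda)\in A_n$ for every $n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:compact}]
The set $\bigcap_n\cl\cR_n$ is closed, and it is stable by Proposition \ref{prop:key}. By the Lindel\"of property, any chain of closed stable subsets has a countable subchain with the same intersection. This intersection is again closed and stable. By Zorn's lemma there is a minimal closed stable set $\cS\subset\bigcap_n\cl\cR_n$.

For each $l$, the set $\cS^l=\{\xi\in\cS:\xi_l\ne*\text{ a.s.}\}$ is stable. It is nonempty, because in $\cS$ we can go back from $1$ to $T_l$. To paste at $e$ and go back to $r$ within $\cS^l$, paste in $\cS$ and go back in three steps: to $(T_l\wedge e)\vee r$, then to $r$, then to $T_l\wedge r$. Proposition \ref{prop:key}, applied to a constant sequence, shows that $\cl\cS^l$ is stable. By minimality, $\cl\cS^l=\cS$.

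Let $l(1),l(2),\dots$ contain every positive integer infinitely often. Choose $\xi^\nu\in\cS^{l(\nu)}$ successively so that, with probability at least $1-2^{-\nu}$, it is $2^{-\nu}$-close to $\xi^{\nu-1}$ in all specified entries of $\xi^{\nu-1}$ with index at most $\nu$. By Borel--Cantelli, a.s.\ every entry of $\xi^\nu$ is eventually specified and converges. Since $\xi^\nu\in\cl\cR_\nu$, there are $\nu$-schedules whose records converge in probability to the same limit. Pass to an a.s.\ convergent subsequence and apply $t(\cdot)$.
\end{proof}

\subsection{Passage to the limit}\label{app:limit}

Fix $y^n$ as in Theorem \ref{thm:compact}, with limits $(\tau_l,\kappa_l)$. We call $\tau_l$ a \emph{limit stop} of player $\kappa_l$. It is a $(\G_t)$-stopping time, and $\kappa_l$ is $\G_{\tau_l}$-measurable. On each compact subinterval of $[T_l,\tau_l)$, the schedules $y^n$ vanish eventually. Hence $[T_l,\tau_l)$ misses $\cQ$, all dates in it have the same limit $(\tau_l,\kappa_l)$, and $(T_l,\tau_l)$ contains no limit stop.

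Apply Lemma \ref{lem:sep} along subsequences, with $u_n$ the first of $T_1,\dots,T_n$ that is not before $(\sigma_n+2\delta_n)\wedge1$, where $\delta_n\to0$. For each stopping time $\theta$ and each $\eta>0$ this gives
\begin{gather}
\lim_{\delta\to0}\limsup_n\sup_\sigma P\bigl(y^n_\sigma=i,\ \rho^{i,n}(\sigma)\le\sigma+\delta,\ g^i_{\rho^{i,n}(\sigma)}>\eta\bigr)=0,\label{S1}\\
\lim_{\delta\to0}\limsup_n\sup_\sigma P\bigl(y^n_\sigma=i,\ \theta-\delta\le\sigma\le\rho^{i,n}(\sigma)\le\theta+\delta,\ g^i_\theta>0\bigr)=0,\label{S2}
\end{gather}
where $\sigma$ runs through all stopping times.

Say that $j$ is \emph{present} at $t$ if every interval $[t,t+\delta)$ contains a limit stop of $j$. Define $y_t$ by the first of the following rules that applies.
\begin{enumerate}[label={\rm(y\arabic*)}]
\item If $T_l<t=\tau_l$ for some $l$, then $y_t=\kappa_l$.
\item Let $t\in\cQ$. Suppose some interval $(s,t)$, $s<t$, misses $\cQ$ and contains limit stops of only one player $i$. If $g^i_t=0$ and $L^i_t\le X^{i,k_t}_t$, then $y_t=i$.
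\item If $t\in\cQ$, then $y_t=k_t$.
\item Otherwise $y_t$ is the least player present at $t$, and $0$ if there is none.
\end{enumerate}
The first two rules act only at the stopping times $\tau_l$ and $\tau^\cQ(T_l)$. The last is progressive by \cite[Theorem IV.33]{DM}. The set $\{y\ne0\}$ consists of $\cQ$ and the times at which somebody is present. So $y$ is a schedule.

\begin{lemma}\label{lem:unique}\leavevmode
\begin{enumerate}
\item For each $(\F_t)$-stopping time $\theta$, a.s.\ on $\{\theta\notin\cQ\}$ at most one player is present at $\theta$.
\item A.s., $g^{y_t}_t=0$ for all $t\in\cQ$.
\item For each $(\F_t)$-stopping time $\vt$, the infimum $\rho^{i,y}(\vt)$ is a.s.\ attained, and
\begin{equation}\label{rhoy}
\rho^{i,y}(\vt)=\tau^\cQ(\vt)\wedge\inf\{\tau_l:\tau_l\ge\vt,\ \kappa_l\ne i\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose two players are present. Then, for $s=\theta$ or for some date $s$, we have $\tau^n(s)\to\theta$, and for every $\delta$ and all large $n$ two different players stop in $[s,\theta+\delta]$ under $y^n$. By \eqref{S2} with $\sigma=\tau^n(s)$, each of these countably many events is null on $\{\theta\notin\cQ\}$.

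(ii) Only (y1) needs an argument. If $\tau_l\in\cQ$ and $\kappa_l=i$, then $\tau^n(T_l)\le\rho^{i,n}(T_l)\le\tau_l$. Apply \eqref{S2} with $\sigma=\tau^n(T_l)$ and $\theta=\tau_l$.

(iii) By (ii), $\rho^{i,y}(\vt)$ is the infimum of the times from $\vt$ on that lie in $\cQ$ or are stops of other players. Off $\cQ$, a player stops only where he is present, and $y_{\tau_l}=\kappa_l$ by (i). This gives \eqref{rhoy}. If the infimum is not in $\cQ$, some $j\ne i$ is present there, and $j$ stops there by (i).
\end{proof}

The convergence in Theorem \ref{thm:compact} concerns only the first stop from each date. A deviating player looks further ahead, past his own stops. The next lemma controls what he finds there.

\begin{lemma}\label{lem:hidden}
Fix a player $i$ and a date $q$. Put $\rho_n=\rho^{i,n}(q)$, $m_n=y^n_{\rho_n}$ and
\[
\rho=\rho_q:=\tau^\cQ(q)\wedge\inf\{\tau_l:T_l\ge q,\ \kappa_l\ne i\}.
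\]
Then $\rho_n\to\rho$ in probability, and $P(\rho>q,\ X^{i,m_n}_\rho<X^{i,y_\rho}_\rho)\to0$.
\end{lemma}

\begin{proof}
We work in $(\G_t)$. Clearly $\limsup\rho_n\le\rho$, and all limit stops in $(q,\rho)$ belong to $i$. Call events $A_{n,\delta}$ \emph{negligible} if $\lim_{\delta\to0}\limsup_nP(A_{n,\delta})=0$.

We use two facts about the totally inaccessible part of a stopping time $\theta$. Both follow from the continuity of its compensator. On that part, $\theta$ is a jump time of a martingale and so equals a date. Also, on that part the events $\{\theta-\delta\le\sigma_n<\theta\}$ are negligible for any stopping times $\sigma_n$.

\emph{Step 1.} Let $\theta\in[q,\rho]$ be a stopping time. We claim that, up to negligible events,
\begin{equation}\label{local}
g^i_\theta>0\text{ and }|\rho_n-\theta|<\delta\quad\Longrightarrow\quad\theta=\rho,\text{ and }m_n=y_\rho\text{ if }\rho>q.
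\end{equation}
Up to a null set, $\Omega$ is covered by countably many events of the following kinds, and it suffices to treat each of them.
\begin{enumerate}[label={\rm(\alph*)}]
\item For a fixed $l$, either $q\le T_l<\theta\le\tau_l$, or $T_l=q=\theta$.
\item No event of kind (a) occurs, we are on the totally inaccessible part of $\theta$, and $\theta=T_l$ for a fixed $l$.
\item No event of kind (a) occurs, and $\theta$ equals a fixed predictable time.
\end{enumerate}
In (b) and (c), limit stops of $i$ accumulate at $\theta$ from the left, and (y1) does not apply at $\theta$. Assume the left side of \eqref{local} and discard negligible events.

In (a) and (b) we have $\rho_n\ge T_l$. So $\tau^n(T_l)\le\rho_n$, which forces $\tau_l=\theta$. By \eqref{S2} with $\sigma=\tau^n(T_l)$, this stop does not belong to $i$. Hence $\rho_n=\tau^n(T_l)$, $m_n=\kappa_l\ne i$ and $\theta=\rho$. If $\rho>q$, then also $y_\rho=\kappa_l$. In (a) this is (y1). In (b) it follows from Lemma \ref{lem:unique}(i) if $\rho\notin\cQ$. If $\rho\in\cQ$, both marks equal $k_\rho$, because $g^i_\rho>0$ excludes (y2).

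In (c), an announcing sequence gives a stopping time $s\ge q$ with $\theta-\eps<s<\theta$, except with probability $\eps$. There is a limit stop in $(s,\theta)$, so $\tau^n(s)<\rho_n$. Thus $i$ stops at $\sigma=\tau^n(s)$, and $\rho^{i,n}(\sigma)=\rho_n$. By \eqref{S2}, letting $\eps\to0$, the left side of \eqref{local} is itself negligible in this case.

\emph{Step 2: $\rho_n\to\rho$.}
Otherwise $P(\rho_n\le\rho-\eps)\ge\eps$ along a subsequence, for some $\eps>0$. By the compactness theorem of Baxter and Chacon \cite{BC}, there are a further subsequence and a random probability $\mu$ on $[0,1]$ with adapted distribution function such that $E[f_{\rho_n}]\to E\int f\,d\mu$ for all bounded measurable processes $f$ with continuous paths. Then $E[\mu([q,\rho))]\ge\eps$, and $E[\mu(O)]\le\liminf P(\rho_n\in O)$ for every measurable random open set $O$.

The atoms of $\mu$ are exhausted by stopping times. So by \eqref{local}, $\mu$ has no atom in $[q,\rho)$. It also gives no mass to the open set $\bigcup_l(T_l,\tau_l)$. Remove this set from $(q,\rho)$, together with the dates and the countably many left endpoints of its components. At each remaining point $t$, the process $\min_jg^j$ is continuous and positive, and every interval $(t,t+\delta)$ contains a limit stop.

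Let $O_{\delta,\eta}$ be the open set of all $t\in(q,\rho-\delta)$ such that $(t,t+\delta)$ contains a limit stop and $\min_jg^j>\eta$ on a neighbourhood of $[t,t+\delta]$. It is the increasing union of the open sets $O^K$ in which we ask for $\tau_l\in(t+\frac1K,t+\delta-\frac1K)$ with some $l\le K$. If $\rho_n\in O^K$ and $n$ is large, then under $y^n$ a player $j\ne i$ stops at $\rho_n$, and $i$ stops within the next $\delta$ units of time. Apply \eqref{S1} to $j$, with $\sigma=\rho_n$. The bound does not depend on $K$, so $E[\mu(O_{\delta,\eta})]\to0$ as $\delta\to0$.

Each remaining point with $\min_jg^j_t>\eta$ lies in $O_{\delta,\eta}$ for all small $\delta$. By Fatou's lemma, the remaining points carry no mass. So $\mu([q,\rho))=0$, a contradiction.

\emph{Step 3: the payoff at $\rho$.}
Let $\rho>q$. On $\{g^i_\rho>0\}$ use \eqref{local} with $\theta=\rho$. Now let $g^i_\rho=0$, so that $\rho\in\cQ$ and $\rho_n\le\rho$. The statements about $y^n$ below hold outside events of vanishing probability.

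If (y1) applies at $\rho$, we may take $T_l\ge q$ there. If then $\kappa_l\ne i$, we have $m_n=\kappa_l=y_\rho$. In the remaining cases either (y1) gives $y_\rho=i$, or (y2) and (y3) give $X^{i,y_\rho}_\rho=L^i_\rho\wedge X^{i,k_\rho}_\rho$. Either way $X^{i,y_\rho}_\rho\le L^i_\rho$.

The process $L^i-H^i$ is regular and nonnegative, and it vanishes on $[q,\rho)$. The predictable projection of a regular process is its left limit. So on the accessible part of $\rho$ we get $L^i_\rho=H^i_\rho\le X^{i,m_n}_\rho$.

On the totally inaccessible part, $\rho_n=\rho$ and so $m_n=k_\rho$. This settles the case of (y2) and (y3). Under (y1) we also have $\tau^n(T_l)=\rho$ on this part, so $y_\rho=k_\rho=m_n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
In view of Lemma \ref{lem:unique}(iii), it remains to prove \eqref{IC}. We return to $(\F_t)$. Fix $i$ and write
\[
J(u,\rho)=L^i_u\indi{u<\rho}+X^{i,y_\rho}_\rho\indi{u\ge\rho}.
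\]
We first show that, for each date $q=T_l$ and each stopping time $u\ge q$,
\begin{equation}\label{date}
E\bigl[X^{i,\kappa_l}_{\tau_l}\bigm|\F_q\bigr]\ge E\bigl[J(u,\rho_q)\bigm|\F_q\bigr]\quad\text{on }\{\rho_q>q\}.
\end{equation}
By approximation from above, we may assume that $u$ takes finitely many rational values. Let $u'=u$ on $\{u<\rho_q\}$ and $u'=1$ elsewhere. For large $n$, inequality \eqref{super} and property (a) of $n$-schedules give
\[
V^{i,n}_q\ge E\bigl[L^i_u\indi{u'<\rho_n}+X^{i,m_n}_{\rho_n}\indi{u'\ge\rho_n}\bigm|\F_q\bigr].
\]
Integrate over any $\F_q$-measurable subset of $\{\rho_q>q\}$. By \eqref{reg} we may replace the time arguments $\tau^n(q)$ and $\rho_n$ of the payoffs by their limits. By Lemma \ref{lem:hidden}, $\indi{u'<\rho_n}\to\indi{u<\rho_q}$ in probability, and \eqref{date} follows.

Now let $\vt\le u$ be stopping times and $\rho=\rho^{i,y}(\vt)$. On $\{\rho=\vt\}$ both sides of \eqref{IC} are equal. So let $A\in\F_\vt$ with $A\subset\{\rho>\vt\}$. It suffices to treat two cases.

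First, suppose $\vt=\tau_l$ on $A$ for a fixed $l$, and put $q=T_l$. On $A$ we have $\kappa_l=y_\vt=i$ and $\rho_q=\rho$, by \eqref{rhoy}. Apply \eqref{date} to the stopping time that equals $u$ on $A$ and $\tau_l$ elsewhere. On $\{\rho_q>q\}$ we have $J(\tau_l,\rho_q)=X^{i,\kappa_l}_{\tau_l}$, because either $\tau_l<\rho_q$ and $\kappa_l=i$, or $\tau_l=\rho_q$ and (y1) applies. So the contributions from outside $A$ cancel. What is left is $E[L^i_\vt\indi A]\ge E[J(u,\rho)\indi A]$, as required.

Second, suppose $\vt$ is not a limit stop on $A$. Let $q_\nu\downarrow\vt$ be its dyadic approximations from strictly above. On $\{q_\nu<\rho\}$ we have $\rho_{q_\nu}=\rho$, by \eqref{rhoy}. If $y_\vt=0$, the limit stop from $q_\nu$ and its mark are eventually $\tau^y(\vt)$ and $\kappa^y(\vt)$, by (y1). If $y_\vt=i$, these limit stops decrease to $\vt$ and eventually belong to $i$. Apply \eqref{date} at $q_\nu$ to $u\vee q_\nu$, integrate over $A\cap\{q_\nu<\rho\}$, and let $\nu\to\infty$. Right-continuity and class (D) give $E[V^{i,y}_\vt\indi A]\ge E[J(u,\rho)\indi A]$.
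\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:strong}]
In each case we choose progressive sets $Z_j$, let $\hat\tau_j=\inf\{t\ge\vt:t\in Z_j\}$ and put $G^\vt_j(t)=\indi{t\ge\hat\tau_j}$. In (i) we use no extensions. In (ii) and (iii) we put $\alpha^\vt_j=\indi{Z_j}$ on $[\vt,1]$. All these families are strongly time-consistent.

(i) Let $Z_j=\{y=j\}$. If $y_\theta=j$ at a stopping time $\theta<1$, then $\rho^{j,y}(\theta)>\theta$, because this infimum is attained and $g^j_\theta>0$. So no other player's strategy stops at $\theta$, and the proof of Lemma \ref{lem:verify} applies without backups.

(ii) On $\cP$ at least two players have $L^i>F^i$. There, let $k_t$ be the least of them for rational $t$ and the greatest for irrational $t$. Let $Z_j=\{y=j\}$. Rules (y1) and (y2) do not apply in the interior of $\cQ$, and each point of $\cP$ is the left endpoint of an interval in $\cP$. So the stops of at least two players accumulate from the right at every $t\in\cQ\setminus\{1\}$.

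(iii) Let $Z$ be the set of left endpoints of the excursions of the Brownian motion from rational levels. It is progressive and dense, and by the strong Markov property it a.s.\ does not contain any given stopping time (cf.\ \cite[IV.91]{DM}). Let $Z_j=\{y=j\}\cup(Z\cap\cQ)$. Then every $Z_j$ accumulates from the right at every $t\in\cQ\setminus\{1\}$.

In both (ii) and (iii) it follows that $\min_{j\ne i}\hat\tau_j=\rho^{i,y}(\vt)=:\rho$. Moreover, at any stopping time $\theta<1$ only player $y_\theta$ has a positive extension. If $y_\rho=i$, then $g^i_\rho=0$, so by anonymity every stopping set gives $i$ at most $L^i_\rho$. The rest of the proof of Lemma \ref{lem:verify} is unchanged.
\end{proof}

\end{document}
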